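# Variational Sum of the Stokes Operator and a Singular Potential

Claude

*Autonomous unpublished manuscript*

The variational sum of the Laplacian and a nonnegative integrable potential is known to coincide with their sum in the sense of distributions, taken on functions of finite energy. We determine how far this identity extends to the Stokes operator, for positive semidefinite matrix potentials on a bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$. It holds for all potentials in $L^q$ if and only if $q\ge N/2$. For $N\ge3$ and an interior point singularity, it holds for all potentials of size $O(|x|^{-2}(1+|\log|x||)^\beta)$ if and only if $\beta\le4$. For each $\beta>4$ we construct a potential, smooth outside one point, for which the homogeneous problem has an infinite dimensional space of finite energy solutions.

Keywords: variational sum, maximal monotone operator, Stokes operator, Brinkman system, form core, Lavrentiev phenomenon.

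2020 Mathematics Subject Classification: 47H05, 35Q35, 46E35, 49J45.

## 1. The sum under an incompressibility constraint, an introduction

Attouch, Baillon and Théra [2] define the variational sum $A\underset{v}{+}B$ of two maximal monotone operators as the lower graph limit of the sums $A_\lambda+B_\mu$ of their Yosida approximations. For convex lower semicontinuous functions whose domains meet, they prove [2; Theorem 7.2] that
$$\partial\Phi\underset{v}{+}\partial\Psi=\partial(\Phi+\Psi).\tag{1.1}$$
Their application [2; Theorem 9.1] identifies this operator for $-\Delta$ and a locally integrable potential $V\ge0$. It acts as $-\Delta u+Vu$ in the sense of distributions, on all functions $u$ of finite energy for which the result lies in $L^2$. Thus no limiting process is needed to recognize the variational solution.

The same is true for vector fields and integrable matrix potentials (Proposition 2.3). We examine what happens when the constraint $\operatorname{div}u=0$ is added.

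Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz open set containing $0$, and $H:=L^2(\Omega;\mathbb R^N)$. A *potential* is an integrable function $V$ on $\Omega$ whose values are symmetric positive semidefinite $N\times N$ matrices. Set
$$\Phi(u):=\begin{cases}\frac12\int_\Omega|\nabla u|^2&\text{if }u\in H^1_0,\ \operatorname{div}u=0,\\+\infty&\text{otherwise,}\end{cases}\qquad\Psi(u):=\frac12\int_\Omega u\cdot Vu.$$
Then $S:=\partial\Phi$ is the Stokes operator and $M:=\partial\Psi$ is multiplication by $V$. We write
$$X:=\operatorname{dom}(\Phi+\Psi),\qquad\hat A:=S\underset{v}{+}M.$$
The *distributional sum* $A^\flat$ is defined as follows. For $f\in H$, we have $f\in A^\flat u$ if $u\in X$ and, for some distribution $p$,
$$-\Delta u+Vu+\nabla p=f\quad\text{in }\mathcal D'(\Omega).\tag{1.2}$$
This makes sense, since $|Vu|^2\le|V|\,(u\cdot Vu)$ gives $Vu\in L^1$. Equation (1.2) is the Brinkman system of flow in a porous medium. The resistance $V$ is in general a matrix, as in the homogenization results of Allaire [1]. Our question is:

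*For which potentials is $\hat A=A^\flat$?*

**Theorem 1.1.**

(i) *Let $1\le q\le\infty$. The equality $\hat A=A^\flat$ holds for every potential in $L^q(\Omega)$ if and only if $q\ge N/2$.*

(ii) *Let $N\ge3$ and $\beta\ge0$. The equality holds for every potential satisfying a bound*
$$|V(x)|\le C|x|^{-2}\big(1+|\log|x||\big)^\beta\tag{1.3}$$
*if and only if $\beta\le4$.*

Hardy's inequality covers only $\beta=0$. In section 4 we reach $\beta=4$ by truncating the pressure together with the velocity. The example of section 5 shows that the exponent cannot be raised. A field of finite energy carries no mass through a point, but in this example the energy current $pu$ has a nonzero flux through the origin. The current is concentrated near a cone over a Cantor set.

In section 6 we deduce a Lavrentiev gap. We also show that regularizing $M$ by convolution, instead of by the Yosida approximation, fails to produce $\hat A$. This is a linear self-adjoint counterpart to [2; section 8].

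The potentials of section 5 are anisotropic, although the ratio of their eigenvalues grows only logarithmically. We do not decide whether the equality can fail for a scalar potential when $N\ge3$.

The unconstrained theory goes back to Kato [10] and Simon [12]; for operators of higher order, see Brezis and Browder [5]. Heywood [9] found that solenoidal test fields need not be dense in the energy space of an unbounded domain, the obstruction there being a flux of mass. Proving non-density by a separating functional is Zhikov's method [14], which Balci, Diening and Surnachev [3] combined with fractals. In those works the singular coefficients occur in the principal part. The field of Lemma 5.2, which moves nested cubes by solenoidal translations, is a stationary version of a device used for the transport equation by Kumar [11] and by Bruè, Colombo and Kumar [6]. The truncation of the pressure is a renormalization in the spirit of DiPerna and Lions [7]. The planar case rests on a theorem of Bourgain and Brezis [4]. We know of no earlier example with $\hat A\ne A^\flat$ in the present setting.

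## 2. Test fields, pressure, truncation

We denote by $\mathcal V$ the space of smooth solenoidal fields with compact support in $\Omega$, and by $B_r$ the ball of radius $r$ centred at $0$. The following facts are classical, see [13; Chapter I] and [8; Chapters III, IV].

**Proposition 2.1.** *Let $O$ be a bounded connected Lipschitz open set.*

(a) *The solenoidal test fields are dense in $\{u\in H^1_0(O)\mid\operatorname{div}u=0\}$.*

(b) *A vector distribution which vanishes on the solenoidal test fields is a gradient $\nabla p$. If $\nabla p\in H^{-1}(O)$, then $p\in L^2(O)$ and $\inf_{c\in\mathbb R}\|p-c\|_2\le C\|\nabla p\|_{H^{-1}}$.*

(c) *Let $u\in H^1(O)$ be solenoidal and $-\Delta u+\nabla p=f$. If $f\in L^q_{\rm loc}$ with $2\le q<\infty$, then $u\in W^{2,q}_{\rm loc}$ and $p\in W^{1,q}_{\rm loc}$. For $O'\Subset O$,*
$$\|\nabla p\|_{L^2(O')}\le C\big(\|f\|_{L^2(O)}+\|u\|_{H^1(O)}\big).$$

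In (c), the usual pressure term on the right has been removed by means of (b).

The space $W:=\{u\in H^1(\Omega;\mathbb R^N)\mid u\cdot Vu\in L^1\}$ is a Hilbert space for
$$(u,v)_W:=\int_\Omega\nabla u:\nabla v+u\cdot Vv+u\cdot v.$$
It contains $X$ as a closed subspace. Let $X_0$ be the closure of $\mathcal V$ in $X$.

**Proposition 2.2.** *We have $\hat A\subset A^\flat$, and $(I+A^\flat)^{-1}(0)$ is the orthogonal complement of $X_0$ in $X$. The following are equivalent:*

(i) $X_0=X$;

(ii) $\hat A=A^\flat$;

(iii) *$A^\flat$ is monotone.*

**Proof.** By (1.1), $f\in u+\hat Au$ means that $u\in X$ and $(u,v)_W=\int f\cdot v$ for all $v\in X$. By Proposition 2.1(b), $f\in u+A^\flat u$ means the same with $v$ restricted to $\mathcal V$, or equivalently to $X_0$. This gives the first two assertions and (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $A^\flat$ is monotone, then $(I+A^\flat)^{-1}(0)=\{0\}$, which is (i). $\square$

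**Proposition 2.3.** *Let $u\in W\cap H^1_0$. The truncations $u_k:=u\min(1,k/|u|)$ converge to $u$ in $W$, and $u$ is a limit in $W$ of fields in $C_c^\infty(\Omega;\mathbb R^N)$.*

**Proof.** The functions $|\nabla(u-u_k)|^2$ and $(u-u_k)\cdot V(u-u_k)$ vanish almost everywhere on $\{|u|\le k\}$. They are dominated by $4|\nabla u|^2$ and $u\cdot Vu$, so $u_k\to u$ in $W$.

Each $u_k$ is a limit, in $H^1$ and almost everywhere, of uniformly bounded test fields. Since $V\in L^1$, these also converge in $W$. $\square$

By the argument of Proposition 2.2, the two sums therefore agree for every potential when the constraint is dropped.

## 3. The case $V\in L^{N/2}$: $\hat A=A^\flat$

**Theorem 3.1.** *If $V\in L^{N/2}(\Omega)$, then $\hat A=A^\flat$. In particular, the equality holds for every potential when $N=2$.*

**Proof.** For $N\ge3$, Sobolev's inequality makes the norms of $W$ and $H^1$ equivalent, and Proposition 2.1(a) applies.

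Let $N=2$. By [4; section 7], every $f\in L^2(\Omega)$ of mean zero is the divergence of some $Y\in H^1_0\cap L^\infty$ with
$$\|Y\|_{H^1}+\|Y\|_\infty\le C\|f\|_2.$$
Given $u\in X$, apply this to $f=\operatorname{div}u_k$, which tends to $0$ in $L^2$. The corresponding fields $Y_k$ tend to $0$ in $W$. Hence the bounded solenoidal fields $u_k-Y_k$ tend to $u$, and we may assume that $u$ is bounded.

Extend $u$ by zero and write $u=\nabla^\perp\psi$, with $\psi$ Lipschitz and in $H^2_{\rm loc}(\mathbb R^2)$. The function $\psi$ is constant on each of the finitely many components of $\mathbb R^2\setminus\Omega$. Subtract a smooth function which takes the same constant values near these components. This changes $u$ by an element of $\mathcal V$, and we may now assume $\psi\in H^2_0(\Omega)$.

Let $\delta$ be the distance to $\partial\Omega$. Then $|\psi|\le C\delta$, and Hardy's inequality gives $\psi/\delta^2,\ \nabla\psi/\delta\in L^2$. Take cutoffs $\eta_n\in C_c^\infty(\Omega)$ equal to $1$ on $\{\delta\ge1/n\}$, with $|\nabla^i\eta_n|\le Cn^i$ for $i\le2$. The fields $\nabla^\perp(\eta_n\psi)$ are uniformly bounded and converge to $u$ in $H^1$, hence in $W$. Mollifying them shows that $u\in X_0$. $\square$

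## 4. The case of a point singularity: $\hat A=A^\flat$ up to $\beta=4$

**Theorem 4.1.** *Let $N\ge3$, and let $\omega:(0,\infty)\to[1,\infty)$ be nonincreasing, with*
$$\int_0^1\frac{dr}{r\,\omega(r)}=+\infty.$$
*If a potential satisfies $|V(x)|\le C|x|^{-2}\omega(|x|)^4$, then $\hat A=A^\flat$.*

The choice $\omega(r)=1+\log^+(1/r)$ covers (1.3) for all $\beta\le4$.

**Proof.** Let $u\in X$ be orthogonal to $X_0$. We must show that $u=0$. In this proof we write $V$ for $V+I$, which satisfies the same kind of bound. Then
$$-\Delta u+Vu+\nabla p=0.$$
Since $V$ is bounded away from the origin, repeated use of Proposition 2.1(c) gives $u\in W^{2,q}_{\rm loc}$ and $p\in W^{1,q}_{\rm loc}$ on $\Omega\setminus\{0\}$, for every finite $q$. In particular $u$ and $p$ are continuous there. By Proposition 2.1(b), $p\in L^2(\Omega\setminus B_r)$ for every small $r>0$. Hence
$$\int\nabla u:\nabla v+Vu\cdot v=\int p\operatorname{div}v\tag{4.4}$$
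for all $v\in H^1_0(\Omega)$ vanishing near $0$.

a) *Estimates on annuli.* By Hardy's inequality,
$$e:=|\nabla u|^2+u\cdot Vu+|u|^2/|x|^2$$
is integrable. Put $r_i:=2^{-i}$, fix $i_0\ge1$ with $B_{4r_{i_0}}\subset\Omega$, and let $B:=B_{r_{i_0}}$. For $i,j\ge i_0$ set
$$O_i:=\{r_{i+1}<|x|<r_i\},\qquad O_i^*:=\{r_{i+2}<|x|<r_{i-1}\},$$
$$E_i:=\int_{O_i^*}e,\qquad G_j:=\sum_{i=i_0}^j2^{-(j-i)/2}E_i,\qquad m_j:=\omega(r_{j+2}).$$
For $i\le j$ we have $|Vu|^2\le Cm_j^4r_i^{-2}e$ on $O_i^*$. After scaling, Sobolev's inequality and Proposition 2.1(c) give
$$\|u\|_{L^{2N/(N-2)}(O_i)}\le CE_i^{1/2},\qquad\|\nabla p\|_{L^2(O_i)}\le Cm_j^2r_i^{-1}E_i^{1/2}.\tag{4.5}$$
Here and below, constants do not depend on $i$ or $j$.

The series $\sum(G_j+j^{-2})$ converges, while $\sum1/m_j$ diverges. Thus, along a sequence of indices $j\to\infty$,
$$m_jG_j\to0\qquad\text{and}\qquad m_j\le j^2.\tag{4.6}$$
From now on $j$ belongs to this sequence.

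b) *The test field.* Define levels for the pressure and the velocity by
$$P:=m_j^{1/2}r_j^{-N/2},\qquad K:=m_j^{-1/2}r_j^{1-N/2},\qquad k(x):=K\,(|x|/r_j)^{1/2}.$$
By (4.6), $P\to\infty$, and $k\to\infty$ locally uniformly outside the origin.

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $B_{r_{j+1}}$ and to $1$ outside $B_{r_j}$, with $|\nabla\theta|\le C/r_j$. On $B$ put
$$T(t):=\int_0^t\phi(\tau/P)\,d\tau,\qquad\psi:=\theta\,\phi(|u|/k),\qquad\zeta:=T'(p)\,\psi.$$
For large $j$ we have $|p|<P$ and $\psi=1$ near $\partial B$. We extend $\zeta$ by $1$ outside $B$. Then $\zeta u$ is admissible in (4.4), $0\le\zeta\le1$, and $\zeta\to1$ pointwise on $\Omega\setminus\{0\}$.

Let $R(t):=tT'(t)-T(t)$. Since $R'(t)=tT''(t)$, we have on $B$
$$p\,u\cdot\nabla\zeta=u\cdot\nabla\big(\psi R(p)\big)+T(p)\,u\cdot\nabla\psi.$$
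The function $R$ vanishes on $[-P,P]$, so $\psi R(p)$ has compact support in $B\setminus\{0\}$. As $\operatorname{div}u=0$, the first term on the right has integral zero. Therefore (4.4) yields
$$\int_\Omega\zeta\,(|\nabla u|^2+u\cdot Vu)\le\int_B|T(p)|\,|u|\,|\nabla\psi|+\int_B|\nabla u|\,|u|\,|\nabla\zeta|.$$

Let $Z:=O_j\cup\{x\in B\setminus B_{r_{j+1}}\mid|u(x)|\ge k(x)\}$. Since $|\nabla k|/k=1/(2|x|)$, we have
$$|u|\,|\nabla\psi|\le Ce^{1/2}\mathbf 1_Z.$$
Moreover $\psi|u|\le2k\theta$, $|T|\le2P$ and $|T''|\le C/P$. Consequently
$$\int_\Omega\zeta|\nabla u|^2\le C\int_Ze+CP\int_Ze^{1/2}+\frac CP\sum_{i=i_0}^j\int_{O_i}k\,|\nabla u|\,|\nabla p|.\tag{4.7}$$

c) *Passage to the limit.* The first term on the right of (4.7) tends to $0$ by dominated convergence.

In the second term, the annulus $O_j$ contributes at most
$$CPr_j^{N/2}E_j^{1/2}\le C(m_jG_j)^{1/2}.$$
Put $\nu:=N/(N-2)>1$. On $O_i$ the function $k$ is comparable to $2^{(j-i)/2}K$. By (4.5) and Chebyshev's inequality,
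$$\big|O_i\cap\{|u|\ge k\}\big|^{1/2}\le C\big(2^{-(j-i)/2}K^{-1}E_i^{1/2}\big)^\nu.$$
Now $PK^{-\nu}=m_j^{(1+\nu)/2}$ and $\nu/2\ge(1+\nu)/4$. By the Cauchy–Schwarz inequality, the rest of $Z$ contributes at most
$$Cm_j^{(1+\nu)/2}\sum_{i=i_0}^j2^{-(j-i)\nu/2}E_i^{(1+\nu)/2}\le C(m_jG_j)^{(1+\nu)/2}.$$

Finally $K/P=r_j/m_j$. By (4.5), the third term is at most
$$C\,\frac{r_j}{m_j}\sum_{i=i_0}^j2^{(j-i)/2}m_j^2r_i^{-1}E_i=Cm_jG_j.$$
By (4.6), the right side of (4.7) tends to $0$. Hence $\nabla u=0$ and $u=0$. $\square$

## 5. An example: energy flux through a point

**Theorem 5.1.** *Let $N\ge3$ and $\beta>4$. There is a potential $V$, smooth outside the origin, such that*
$$|x|^{-2}I\le V(x)\le C|x|^{-2}\big(1+|\log|x||\big)^\beta I$$
*and $X_0$ has infinite codimension in $X$. In particular $A^\flat$ is not monotone, and the fields $u\in X$ which solve*
$$u-\Delta u+Vu+\nabla p=0\quad\text{in }\mathcal D'(\Omega)$$
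*for some $p$ form an infinite dimensional space.*

This potential lies in $L^q$ for every $q<N/2$. Theorem 1.1 therefore follows from Theorems 3.1, 4.1 and 5.1.

Put $d:=N-1\ge2$. We first need a Lipschitz field which vanishes on a set of almost full dimension and has divergence one near that set.

**Lemma 5.2.** *Let $U\subset\mathbb R^d$ be an open ball and $0<\varepsilon<1$. There are a compact set $\mathcal K\subset U$, a probability measure $\mu$ on $\mathcal K$, and a Lipschitz field $b:\mathbb R^d\to\mathbb R^d$ with compact support in $U$, such that:*

(i) *$\mu(\{y'\mid|y'-y|\le r\})\le Cr^{d-\varepsilon}$ for all $y$ and all $r>0$;*

(ii) *$b=0$ on $\mathcal K$;*

(iii) *$\chi:=\operatorname{div}b$ is smooth and equals $1$ near $\mathcal K$.*

**Proof.** By translation and dilation we may suppose $Q:=[-1,1]^d\subset U$. Define $\tau\in(0,1/2)$ by $2^d\tau^{d-\varepsilon}=1$. For $c\in\{\pm\frac12\}^d$ let $\sigma_c(y):=c+\tau y$. The cubes $\sigma_c(Q)$ are disjoint and lie in the interior of $Q$. For a word $\alpha=c_1\dots c_n$, put $\sigma_\alpha:=\sigma_{c_1}\circ\dots\circ\sigma_{c_n}$.

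Let $\mathcal K:=\bigcap_n\bigcup_{|\alpha|=n}\sigma_\alpha(Q)$, and let $\mu$ give mass $2^{-dn}=\tau^{n(d-\varepsilon)}$ to each cube of generation $n$. A ball of radius at most $\tau^n$ meets a bounded number of these cubes. This proves (i).

Choose $\eta_c\in C_c^\infty(\operatorname{int}Q)$ with disjoint supports and with $\eta_c=1$ near $\sigma_c(Q)$. Define a field $t_0$ by
$$(t_0)_i:=\frac1{d-1}\sum_c\sum_{l=1}^d\partial_l\big[\eta_c(y)\,(c^iy^l-c^ly^i)\big],$$
where superscripts denote coordinates. It is solenoidal by antisymmetry, and it equals $c$ near $\sigma_c(Q)$. Set
$$t:=\sum_{n\ge0}\ \sum_{|\alpha|=n}\tau^n\,t_0\circ\sigma_\alpha^{-1}.$$
For fixed $n$ the terms have disjoint supports, so the series converges uniformly. The gradient of the term of index $\alpha$ is bounded by $\|\nabla t_0\|_\infty$ and is supported in $\sigma_\alpha(Q)\setminus\bigcup_c\sigma_{\alpha c}(Q)$. These sets are pairwise disjoint as $\alpha$ runs over all words. Hence $t$ is Lipschitz, solenoidal and supported in $Q$.

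At the point $y\in\mathcal K$ with address $c_1c_2\dots$, we have
$$t(y)=\sum_{n\ge0}\tau^nc_{n+1}=y.$$
It remains to take $b(y):=(\vartheta(y)y-t(y))/d$, where $\vartheta\in C_c^\infty(U)$ equals $1$ near $Q$. $\square$

**Proof of Theorem 5.1.** Since $\beta>4$, we can fix $a>1/2$ and $\varepsilon\in(0,1)$ with
$$\frac{8a}{1-\varepsilon}\le\beta.$$
Fix a ball $U$ contained in the unit ball of $\mathbb R^d$, and take $\mathcal K,\mu,b,\chi$ from Lemma 5.2. Write $x=(x',z)\in\mathbb R^d\times\mathbb R$, and $y:=x'/z$ for $z>0$. For $0<z<1/e$ set
$$L:=\log\frac1z,\qquad\kappa(z):=z^{-N/2}L^{-a},\qquad h(z):=L^{-2a/(1-\varepsilon)}.$$
Choose $z_0<1/(2e)$ so small that the cone
$$\Gamma:=\{x\mid0<z<2z_0,\ y\in U\}$$
has its closure in $\Omega$, and that $\chi=1$ on the $2h(z_0)$-neighbourhood of $\mathcal K$. On $\Gamma$, $z$ and $|x|$ are comparable. Since $a>1/2$,
$$\int_\Gamma\kappa^2\,dx=|U|\int_0^{2z_0}\frac{dz}{zL^{2a}}<\infty.\tag{5.8}$$
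The functions $u,p,F$ defined below are extended by zero outside $\Gamma$.

a) *The velocity.* Let $w\in C^\infty(0,\infty)$ equal $z\kappa(z)$ for $z\le z_0$ and vanish for $z\ge3z_0/2$. Put
$$u(x):=w(z)\chi(y)\,(y,1)-\big(zw'(z)+d\,w(z)\big)\,(b(y),0).$$
The first term equals $(w\chi/z)\,x$, and $\chi(y)$ is homogeneous of degree $0$ in $x$. Its divergence is therefore $(w'+d\,w/z)\chi$. The second term cancels this, because $\operatorname{div}b=\chi$.

The field $u$ is locally Lipschitz outside $0$, and $|u|/|x|+|\nabla u|\le C\kappa$ on $\Gamma$. By (5.8), $u\in H^1_0(\Omega)$ and $\operatorname{div}u=0$.

b) *A current of unit flux.* Let $\varphi\ge0$ be smooth, supported in the unit ball of $\mathbb R^d$, with integral $1$. Put $\tilde\varphi(y):=y\varphi(y)$, and write $\varphi_h:=h^{-d}\varphi(\cdot/h)$ and $\tilde\varphi_h:=h^{-d}\tilde\varphi(\cdot/h)$. For $0<z\le z_0$ define
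$$\rho(\cdot,z):=\mu*\varphi_{h(z)},\qquad\xi(\cdot,z):=zh'(z)\,\mu*\tilde\varphi_{h(z)}.$$
We regard $\rho$ and $\xi$ as functions of $(y,z)$. From $\partial_h\varphi_h=-\operatorname{div}\tilde\varphi_h$ we get
$$z\partial_z\rho+\operatorname{div}_y\xi=0,\qquad\int\rho(y,z)\,dy=1.$$
Consequently the field
$$J(x):=z^{-d}\big[\rho\,(y,1)+(\xi,0)\big]$$
satisfies $\operatorname{div}J=z^{-N}(z\partial_z\rho+\operatorname{div}_y\xi)=0$ for $0<z<z_0$.

Lemma 5.2(i) and the bound $|zh'|\le Ch$ give
$$\rho+h|\nabla_y\rho|+|z\partial_z\rho|+h^{-1}|\xi|+|\nabla_y\xi|\le Ch^{-\varepsilon}.\tag{5.9}$$
Both $\rho$ and $\xi$ are supported where $\operatorname{dist}(y,\mathcal K)\le h(z)$. On this set $|b|\le Ch$, and near it $\chi=1$, so that $u_N=w(z)$.

c) *The pressure.* Let $\eta$ be a smooth function of $z$, equal to $1$ for $z\le z_0/3$ and to $0$ for $z\ge2z_0/3$. The function $\gamma:=d+zw'/w$ is bounded on $(0,z_0]$. Define
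$$p:=\frac{\eta\,\rho}{z^dw},\qquad F:=-\frac{\eta}{z^dw}\,(\gamma\rho b+\xi,\,0),\qquad g:=\nabla p-(\operatorname{div}F)\,e_N,$$
with $p=0$ and $F=0$ for $z\ge z_0$. By construction,
$$pu=\eta J+wF.$$
The last component of $F$ is zero and $w$ depends only on $z$. Thus $\operatorname{div}(wF)=w\operatorname{div}F$, and outside the origin
$$u\cdot\nabla p=\operatorname{div}(pu)=\eta'z^{-d}\rho+w\operatorname{div}F.$$
Since $u_N=w(z)$ near the support of $F$ away from the origin, we obtain
$$g\cdot u=\eta'(z)\,z^{-d}\rho,\qquad F\cdot\nabla u_N=0.\tag{5.10}$$

We have $1/(z^dw)=z^{-N/2}L^a$ for $z\le z_0$, and $h^{1-\varepsilon}=L^{-2a}$. Hence (5.9) gives
$$|F|\le C\kappa,\qquad\frac{|p|}z+|\nabla p|+|\operatorname{div}F|\le Cz^{-1-N/2}L^ah^{-1-\varepsilon}.\tag{5.11}$$
The last expression belongs to $L^q(\Gamma)$ for $1\le q<2N/(N+2)$. This range is nonempty because $N\ge3$. Cutting off near the origin now shows that $\nabla p$ and $\operatorname{div}F$ are also the distributional derivatives on $\mathbb R^N$. Finally, $g$ is continuous outside $0$, since $\operatorname{div}_y(\rho b)=\rho\chi+b\cdot\nabla_y\rho$.

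d) *The potential and the separating functional.* Let $V_U:=\kappa^{-2}g\otimes g$ on $\Gamma$, and $V_U:=0$ elsewhere. It is continuous outside $0$, and by (5.11)
$$|V_U|\le Cz^{-2}L^{4a}h^{-2-2\varepsilon}=Cz^{-2}L^{8a/(1-\varepsilon)}.$$
So $V_U$ satisfies (1.3). By (5.10), the function $u\cdot V_Uu=\kappa^{-2}(g\cdot u)^2$ is bounded. Define
$$\Pi(v):=\int_\Omega g\cdot v-F\cdot\nabla v_N.$$
By (5.8), (5.11) and the Cauchy–Schwarz inequality,
$$|\Pi(v)|\le C\Big(\int_\Omega v\cdot V_Uv+|\nabla v|^2\Big)^{1/2}.\tag{5.12}$$
If $v$ is smooth in $\Omega$, integration by parts gives $\Pi(v)=-\int p\operatorname{div}v$. Hence
$$\Pi(v)=0\quad\text{for every smooth solenoidal }v.\tag{5.13}$$
On the other hand $dx=z^d\,dy\,dz$, and (5.10) gives
$$\Pi(u)=\int_0^{z_0}\eta'(z)\int\rho(y,z)\,dy\,dz=-1.$$

e) *Conclusion.* Carry out the construction for a sequence of disjoint balls $U_n$ in the unit ball, obtaining $u_n$, $V_{U_n}$ and $\Pi_n$. The cones are disjoint. Choose $c_n>0$ so that $c_nV_{U_n}$ satisfies (1.3) with constant $2^{-n}$. Then $V_*:=\sum c_nV_{U_n}$ is continuous outside $0$ and satisfies (1.3).

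Approximate $V_*+2|x|^{-2}I$ on $\mathbb R^N\setminus\{0\}$ by a smooth symmetric matrix function $V$, with error at most $|x|^{-2}$ in operator norm. Then
$$V_*+|x|^{-2}I\le V\le V_*+3|x|^{-2}I.$$
For this potential, each $u_n$ lies in $X$, by Hardy's inequality and the disjointness of the cones. By (5.12) and (5.13), each $\Pi_n$ is continuous on $W$ and vanishes on $X_0$. Since $\Pi_n(u_l)=-\delta_{nl}$, the fields $u_n$ are linearly independent modulo $X_0$. Proposition 2.2 completes the proof. $\square$

## 6. The role of the approximation

In this section $N\ge3$ and $V$ is the potential constructed above. Let $(\varrho_n)$ be a standard sequence of even mollifiers. Let $Q_nv$ be the restriction to $\Omega$ of $\varrho_n*v$, where $v$ is extended by zero. The operators
$$M^n:=Q_nVQ_n=\partial(\Psi\circ Q_n)$$
are bounded, self-adjoint and monotone on $H$.

The functions $\Psi\circ Q_n$ Mosco-converge to $\Psi$. Indeed, if $v_n\rightharpoonup v$, then $Q_nv_n\rightharpoonup v$, which gives the lower bound. For bounded $v$ we have $\Psi(Q_nv)\to\Psi(v)$, and truncation with a diagonal argument gives a recovery sequence in general. By Attouch's theorem [2; Theorem 7.1], Mosco convergence implies graph convergence of the subdifferentials. Thus $M^n$ graph-converges to $M$, and it is an approximation of the kind considered in [2; section 8].

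**Theorem 6.1.** *For this potential there is a closed hyperplane $H_0\subset H$ with the following properties. Let $f\notin H_0$, which allows $f$ to be a test field, and let $\hat u:=(I+\hat A)^{-1}f$.*

(1) *For no $s>2N/(N-2)$ is $\hat u$ in $L^s$ near the origin.*

(2) *The infimum of*
$$\mathcal E(v):=\Phi(v)+\Psi(v)+\tfrac12\|v-f\|_2^2$$
*over bounded fields is strictly larger than its minimum $\mathcal E(\hat u)$.*

(3) *$f\notin R(I+\overline{S+M})$. In particular $\overline{S+M}$ is not maximal monotone.*

(4) *No subsequence of $(I+S+M^n)^{-1}f$ converges weakly to $\hat u$. In particular $S+M^n$ does not graph-converge to $S\underset{v}{+}M$.*

**Proof.** Let $\Pi:=\Pi_1$, with its fields $g$ and $F$. The resolvent is characterized by $(\hat u,v)_W=\int f\cdot v$ for all $v\in X$. It is therefore continuous from $H$ into $X$, with dense range. Since $\Pi\ne0$ on $X$, the set
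$$H_0:=\{f\in H\mid\Pi(\hat u)=0\}$$
is a closed hyperplane.

(1) Let $v\in X$ belong to $L^s$ near $0$, with $2N/(N-2)<s<\infty$. By (5.11), $g$ lies in the dual space $L^{s'}$ and is bounded away from the origin, while $F\in L^2$. Hence $\Pi(v)=\lim\Pi(Q_nv)$, which is zero by (5.13). As $\Pi(\hat u)\ne0$, the assertion follows.

(2) For bounded $v\in X$ we have just seen that $\Pi(v)=0$. Therefore
$$\mathcal E(v)-\mathcal E(\hat u)=\tfrac12\|v-\hat u\|_W^2\ge\frac{\Pi(\hat u)^2}{2\|\Pi\|^2}>0.$$

(3) We have $S+M\subset\hat A$, and $D(S)\subset H^2_{\rm loc}$ by Proposition 2.1(c). By (1) and the Sobolev embedding, $R(I+S+M)\subset H_0$. Since $H_0$ is closed, it also contains $R(I+\overline{S+M})$.

(4) Let $v_n:=(I+S+M^n)^{-1}f$. Testing the equation with $v_n$ bounds $\|v_n\|_{H^1}$ and $\Psi(Q_nv_n)$. So the smooth solenoidal fields $Q_nv_n$ are bounded in $W$. If a subsequence of $(v_n)$ converges weakly to $v$ in $H$, then $Q_nv_n\rightharpoonup v$ in $W$ along that subsequence. By (5.13), $\Pi(v)=0$, whence $v\ne\hat u$. $\square$

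**Remark 6.2.** For $N\ge5$ the potential lies in $L^2$, so $\mathcal V\subset D(S)\cap D(M)$. Kato [10] proved that $-\Delta+V$ is essentially self-adjoint on $C_c^\infty(\mathbb R^N)$ for every scalar $V\ge0$ in $L^2_{\rm loc}$. Assertion (3) shows that, for the Stokes operator with a square integrable matrix potential, even the closure of the whole pointwise sum can be strictly smaller than the variational sum.
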